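# A Short Proof of the Convergence Rate of Block Decomposition for Sparse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Shen and Zheng proposed a block decomposition algorithm for sparse optimization and analyzed it through recursions in expectation. This paper proves their convergence rate theorem for sparsity constrained problems by one application of strong convexity. The resulting bounds are stronger: they hold on every run, for every choice of working sets, and without the transient term. One power of the strong convexity parameter in their distance bound has to be corrected. We also show that their iteration bounds for sparse regularized problems are false as printed, and we prove corrected versions by a short counting argument.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\ F(x)\triangleq f(x)+h(x),\qquad h=h_{\rm cons}\ \text{ or }\ h=h_{\rm regu}.\tag{1}$$
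Here $f$ is convex with an $L$-Lipschitz gradient, and $h_{\rm regu}(x)=\lambda\|x\|_0$ with $\lambda>0$. The function $h_{\rm cons}(x)$ equals $0$ if $\|x\|_0\le s$ and $\infty$ otherwise.

Our main target is Theorem 1 of Yuan, Shen and Zheng [1], their convergence rate for $h_{\rm cons}$. We also treat their other results, keeping their numbering of theorems and propositions. Three lines of earlier work are relevant.

**▶ Recursions in Expectation.** The proof of [1, Theorem 1] splits the working set, applies the optimality conditions of the subproblem, averages over blocks, and solves a recursion. Three more chains of inequalities then bound the distance to the limit. We know of no other proof, and the later nonsmooth extension [2] also uses recursions. **♠** Our proof needs none of these steps. The inequality behind it is classical: it underlies Polyak's gradient inequality [3], and its consequences under bounded gradients are known in stochastic optimization [4, 5]. Our observation is that it already implies the theorem.

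**▶ Counting Support Changes.** Lu [6] analyzes hard thresholding by bounding the number of support changes and then, under a no-tie assumption, the time between them. Theorems 2 and 3 of [1] follow this plan without that assumption. **♠** We keep Lu's first step and isolate the waiting time that [1] omits.

**▶ Randomized Coordinate Descent.** Patrascu and Necoara [7] prove almost sure convergence for $\ell_0$ regularized problems with a fixed partition into blocks. Yang [8] treats randomized proximal linearization, including $\ell_0$ constraints, through the Kurdyka–Łojasiewicz inequality. **♠** For the results other than Theorem 1, we combine Nesterov's coordinate descent estimate [9] with Wald's identity and the integral comparison of drift analysis [10]. Related counting arguments appear in [11].

**Contributions.** **(i)** We prove a pathwise strengthening of [1, Theorem 1] in a few lines, using no lemma (Section 4). **(ii)** We give short proofs of the optimality hierarchy and of corrected forms of the other convergence results. These include an almost sure linear rate with no error floor (Sections 3 and 4). **(iii)** Where a statement of [1] cannot be proved as printed, we give a counterexample (Sections 3 and 5).

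**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$th unit vector, and $C_n^k$ for the binomial coefficient. The complement of an index set $B$ is $\bar B$. A point is feasible if $h$ is finite there.

## 2 The Block Decomposition Algorithm

We recall the method of [1].

> **Algorithm 1.** Fix $k\in\{1,\dots,n\}$, $\theta>0$ and a feasible $x^0$. For $t=0,1,\dots$:
>
> (S1) Choose a set $B_t$ of $k$ coordinates.
>
> (S2) Breaking ties by any fixed rule, take
> $$x^{t+1}\in\arg\min_z\big\{F(z)+\tfrac\theta2\|z-x^t\|^2:\ z_{\bar B_t}=x^t_{\bar B_t}\big\}.\tag{2}$$

Put $F_t\triangleq F(x^t)$ and $M\triangleq L+\theta$.

**▶ Sufficient Decrease.** Since $z=x^t$ competes in (2),
$$F_{t+1}+\tfrac\theta2\|x^{t+1}-x^t\|^2\le F_t.\tag{3}$$
Thus all iterates are feasible, and $F_t$ decreases to a limit $\bar F$, which may depend on the run.

**▶ Quadratic Upper Bound.** Smoothness gives, for all $x$ and $d$,
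$$f(x+d)+\tfrac\theta2\|d\|^2\le f(x)+\langle\nabla f(x),d\rangle+\tfrac M2\|d\|^2.\tag{4}$$

## 3 Optimality Analysis

We compare three conditions on a feasible point $x$. In the definitions and in Proposition 1, $\theta=0$ is allowed.

**Definition 1.** (Basic Stationary Point) The point $x$ minimizes $f$ over the vectors supported in $\operatorname{supp}x$.

**Definition 2.** ($M$-Stationary Point) For all $d$,
$$q(d)\triangleq\langle\nabla f(x),d\rangle+\tfrac M2\|d\|^2+h(x+d)-h(x)\ge0.$$

**Definition 3.** ($(k,\theta)$-Stationary Point) We have $G(x)=0$, where
$$G(x)\triangleq\sup_{\|z-x\|_0\le k}\big\{F(x)-F(z)-\tfrac\theta2\|z-x\|^2\big\}\ge0.\tag{5}$$

**Remarks.** For $\theta=0$, these are the basic, $L$-stationary and block-$k$ stationary points of [1], which build on Beck and Eldar [12]. For $\theta>0$, Definition 3 is a condition from [7], imposed on all blocks of size $k$.

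**Proposition 1. Optimality Hierarchy.** *Let $k\ge1$ for $h_{\rm regu}$ and $k\ge2$ for $h_{\rm cons}$. Then*
$$\text{optimal}\Rightarrow(k+1,\theta)\text{-stationary}\Rightarrow(k,\theta)\text{-stationary}\Rightarrow M\text{-stationary}\Rightarrow\text{basic}.$$
*Moreover, $(n,0)$-stationarity is equivalent to optimality.*

*Proof.* Only the last two implications need an argument. If $G(x)=0$, then (4) gives $q(d)\ge0$ whenever $\|d\|_0\le k$.

Split any $d$ with $x+d$ feasible into pieces with disjoint supports. For $h_{\rm regu}$, use single coordinates. For $h_{\rm cons}$, pair coordinates entering the support with coordinates leaving it for as long as possible, and leave the rest single. An entering coordinate stays unpaired only if $\|x\|_0<s$, so each piece is a feasible move from $x$. The function $q$ is additive over the pieces, hence $q(d)\ge0$.

Finally, let $x$ be $M$-stationary and $i\in\operatorname{supp}x$. Taking $d=-\nabla_if(x)e_i/M$ forces $\nabla_if(x)=0$. By convexity, $x$ is basic. ∎

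**A Running Example.** Let $n=k=1$, $f(x)=\frac c2(x-1)^2$, $\theta=c>0$ and $x^0=2$. From a point $x\ge0$, the smooth part of (2) is minimized at $(x+1)/2$, and its value at $0$ is larger by $c(x+1)^2/4$.

- For $h_{\rm cons}$ with $s=1$, the iterates are $x^t=1+2^{-t}$.
- For $h_{\rm regu}$, the step goes to $(x+1)/2$ if $c(x+1)^2/4>\lambda$, and to $0$ if $c(x+1)^2/4<\lambda$.

With $c=1$ and $\lambda=3/4$, the iterates tend to $1$, although $F(1)=3/4>1/2=F(0)$. So the limit need not be block-$k$ stationary, contrary to [1, Proposition 2]. This is why Definition 3 retains $\theta$.

## 4 Convergence Analysis

Except in Theorem 1, where they are arbitrary, the working sets are independent and uniformly distributed. We refer to the two settings of [1]:

- **(A1)** $\|x^t\|_\infty\le\rho$ for all $t$ and all runs.
- **(A2)** $f$ is $\sigma$-strongly convex.

Let $\Delta$ be a finite constant with $F_0-\bar F\le\Delta$ on every run. One exists under (A1), under (A2), or whenever $F$ is bounded below. It plays the role of $F(x^0)-F(\bar x)$ in [1], where the limit $\bar x$ is treated as deterministic.

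Theorem 1 is proved here. The other proofs are in the Appendix.

**Proposition 2. Global Convergence.**

**(a)** *$\mathbb E\|x^{t+1}-x^t\|\to0$ and $\mathbb E\sum_tG(x^t)\le C_n^k\Delta$.*

**(b)** *Let $k$ be as in Proposition 1. Almost surely, every accumulation point $\bar x$ is $(k,\theta)$-stationary and satisfies $F(\bar x)=\bar F$.*

**(c)** *Under (A2), $x^t$ converges to a random point $\bar x$, almost surely and in mean. Almost surely, both $F_t-\bar F$ and $\|x^t-\bar x\|^2$ are $O(\beta^t)$ for every $\beta\in(e^{-k\sigma/(nM)},1)$, with constants depending on the run.*

We now come to the main theorem.

**Theorem 1. Convergence Rate for Sparsity Constrained Optimization.** *Let $h=h_{\rm cons}$, let $f$ be $\sigma$-strongly convex, and suppose that $\|\nabla f(x^t)\|^2\le\tau$ for all $t$. Let $\bar x$ be any point with $F(\bar x)\le\bar F$, such as the limit of the iterates or a global minimizer. Then, on every run and for every $t$,*
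$$F(x^t)-F(\bar x)\le\frac{\tau}{2\sigma},\qquad\frac{\sigma^2}4\|x^t-\bar x\|^2\le\tau.\tag{6}$$
*In particular, with $\alpha\triangleq\frac{n\theta}{k\sigma}/(1+\frac{n\theta}{k\sigma})$ and $\Delta_0\triangleq\mathbb E[F(x^0)-F(\bar x)]$,*
$$\mathbb E[F(x^t)-F(\bar x)]\le\Delta_0\alpha^t+\frac\tau{2\theta}\frac\alpha{1-\alpha},\tag{7}$$
$$\mathbb E\Big[\frac{\sigma^2}4\|x^{t+1}-\bar x\|^2\Big]\le\frac{2n\theta}k\Delta_0\alpha^t+\frac nk\frac\tau{1-\alpha}.\tag{8}$$
*If $\frac nk(\sigma+\frac{n\theta}k)\ge1$, then (8) also holds with $\sigma/4$ in place of $\sigma^2/4$.*

*Proof.* With $R\triangleq\|x^t-\bar x\|$, we have
$$0\overset{(a)}\le f(x^t)-f(\bar x)\overset{(b)}\le\sqrt\tau\,R-\frac\sigma2R^2\overset{(c)}\le\frac\tau{2\sigma}.$$
Step (a) holds because $F=f$ at feasible points and $F(\bar x)\le F_t$. Step (b) is strong convexity at $x^t$ followed by Cauchy–Schwarz. Step (c) maximizes over $R$. The chain contains the first bound in (6). It also forces $R\le2\sqrt\tau/\sigma$, which is the second.

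Since $\Delta_0\ge0$, the bounds (7) and (8) follow from
$$\frac\tau{2\theta}\frac\alpha{1-\alpha}=\frac nk\cdot\frac\tau{2\sigma}\ge\frac\tau{2\sigma},\qquad\frac nk\frac\tau{1-\alpha}=\frac nk\Big(\sigma+\frac{n\theta}k\Big)\frac\tau\sigma\ge\tau.$$
The second identity also gives the last assertion, because $\frac\sigma4\|x^{t+1}-\bar x\|^2\le\tau/\sigma$ by (6). ∎

**Remarks.** **(i)** Inequality (7) is the first bound of [1, Theorem 1], unchanged.

**(ii)** The second bound is printed there with $\sigma/4$. This is a slip, since squaring the estimate in [1, Eq. (8)] produces $\sigma^2/4$. The printed form is false in general (Section 5). Our last assertion proves it whenever $\sigma\ge k/n$ or $\theta\ge(k/n)^2$. This covers the experimental setting $\theta=10^{-3}$, $n\ge1024$ of [1] for every $k\le32$.

**(iii)** The proof shows that the constant terms alone make (7) and (8) true. Actual geometric decay comes from Proposition 2(c).

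We turn to $h_{\rm regu}$. As in [1], but with the inner minimum restricted to nonzero entries, set
$$\delta\triangleq\min\Big(\sqrt{2\lambda/M},\ \min_{x_i^0\ne0}|x_i^0|\Big),\qquad D\triangleq\frac{k\theta\delta^2}{2n},\qquad\bar J\triangleq\frac\Delta D.$$
For $\epsilon>0$, let $T_\epsilon$ be the first $t$ with $F_t-\bar F\le\epsilon$. A *phase* is a maximal interval of times on which $\operatorname{supp}x^t$ is constant. The gap on the current support is
$$r_t\triangleq f(x^t)-\min\{f(y):\operatorname{supp}y\subseteq\operatorname{supp}x^t,\ \|y\|_\infty\le\rho\}\ge0,$$
where $\rho=\infty$ under (A2). Our bounds use the following constants.

| | Under (A1) | Under (A2) |
|---|---|---|
| $C$ | $8n^2\rho^2M/k$ | $nM/(k\sigma)$ |
| $V$ | $\frac nk+\frac C\epsilon$ | $\frac nk+C\log(1+\frac\Delta\epsilon)$ |
| $N$ | $V+C\bar J/D$ | $V+C\bar J$ |

**Theorem 2. Convergence Rate for Sparse Regularized Optimization.** *Let $h=h_{\rm regu}$.*

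**(a)** *Every nonzero entry of every iterate has magnitude at least $\delta$. A step that changes the support has length at least $\delta$ and lowers $F$ by at least $D$. There are at most $\bar J$ such steps.*

**(b)** *Under (A1) or (A2), the expected number of times $t$ with $r_t>\epsilon$ is at most $(\bar J+1)V$. If no run changes the support, then $\mathbb E[T_\epsilon]\le V$.*

To replace this product by a sum, call $t$ a *waiting iteration* if $r_t\le D$ but $t$ precedes the last phase. Let $Q$ be the number of waiting iterations. It is finite on every run and does not depend on $\epsilon$.

**Theorem 3. Improved Convergence Rate for Sparse Regularized Optimization.** *Let $h=h_{\rm regu}$. Under (A1) or (A2),*
$$\mathbb E[T_\epsilon]\le N+\big(1+\tfrac nk\big)\mathbb E[Q].$$
*Conversely, $T_\epsilon\ge Q$ on every run when $\epsilon<D$.*

**Remarks.** Theorems 2 and 3 are corrections of the statements in [1]. Apart from small additive terms, they differ in three ways.

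**(i)** Part (a) concerns changes of support, whereas [1] asserts it for all changes of the iterate. The running example has infinitely many of the latter.

**(ii)** The constants involve $L+\theta$ where [1] has $\theta$.

**(iii)** The product bound measures accuracy by $r_t$, and the general bound on $T_\epsilon$ includes $Q$.

The next section shows that (ii) and (iii) address separate failures.

## 5 Discussions

**▶ The averaging step.** The proofs in [1] use the identity $\mathbb E\|\nabla_{B_t}f(x^{t+1})\|^2=\frac kn\mathbb E\|\nabla f(x^{t+1})\|^2$. It fails because $x^{t+1}$ depends on $B_t$. For $f=\frac12\|x\|^2$, $n=s=2$, $k=\theta=1$ and $x^0=(1,1)$, its two sides at $t=0$ are $1/4$ and $5/8$. Our proof of Theorem 1 does not average over blocks, and the Appendix averages only the gradient at $x^t$.

**▶ The power of $\sigma$.** Take the running example with $h_{\rm cons}$. Then $\bar x=1$, $\sigma=c$, $\tau=c^2$, $\alpha=1/2$ and $\Delta_0=c/2$. At $t=0$, the printed form of (8) reads $c/16\le3c^2$, which is false for $c<1/48$.

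**▶ The dependence on $L$.** Put $\nu=2n\rho\theta/\sqrt k$ and $K(u)=\max(4\nu^2/\theta,\sqrt{2\nu^2u/\theta})$. For a constant support, [1] claims the iteration bounds $K(\Delta)/\epsilon$ and $\log_\alpha(\epsilon/\Delta)$. In general it claims $\bar J$ times these, as well as
$$\Big(\frac{\bar J}D+\frac1\epsilon\Big)K(\Delta-D)\qquad\text{and}\qquad\bar J\log_\alpha\frac D\Delta+\log_\alpha\frac\epsilon{\Delta-D}.$$

Take $n=2$, $k=1$, $\lambda=1/4$, $\theta=\sigma<1/4$, $x^0=(2,2)$ and
$$f(x)=\tfrac12(x_1-x_2)^2+\tfrac\sigma2\|x-(1,1)\|^2.$$
Zeroing a coordinate of a point in $[1,2]^2$ gives $F\ge3/4>F_0$, so this move is never made. With $y=x-(1,1)$, a step therefore replaces $y_i$ by $(y_j+\sigma y_i)/(1+2\sigma)$, where $j\ne i$. By induction, $y^t\in[(1-\sigma)^t,1]^2$. Propositions 1 and 2 give $\bar x=(1,1)$ almost surely. Hence $F_t-\bar F\ge\sigma(1-2\sigma t)$, and
$$T_{\sigma/2}\ge\frac1{4\sigma}.$$
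However, $\rho=2$, $L=2+\sigma$, $\Delta=\sigma$, $D=\sigma/(16+16\sigma)$, $\alpha=2/3$ and $K(\Delta)=K(\Delta-D)=256\sigma$. With $\epsilon=\sigma/2$, all the claimed bounds stay bounded as $\sigma\to0$. So all of them fail, even though $Q=0$.

**▶ Waiting can be arbitrarily long.** Take the running example with $c=1$ and $\sqrt\lambda=1+\frac34\,2^{-m}$, where $m\ge1$ is an integer. Then $x^t=1+2^{-t}$ for $t\le m$, and $x^t=0$ afterwards. Thus $T_{1/4}=Q=m+1$.

Meanwhile $L=\sigma=\theta=1$, $\rho=\bar J=2$ and $\Delta=2D=\lambda\to1$ as $m\to\infty$. No locally bounded function of these parameters and $\epsilon$ can therefore bound $T_\epsilon$.

**▶ Waiting in the absence of ties.** The last example approaches a tie in (5), the degeneracy that Lu [6] excludes for hard thresholding. Assume (A2), and suppose that at each $(k,\theta)$-stationary point $x$ the only maximizer in (5) is $z=x$. Let $\gamma$ be the infimum of $G(x^t)$ over all runs and all $t$ before the last phase. We claim that $\gamma>0$. Proposition 2(a) then gives
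$$\mathbb E[Q]\le C_n^k\Delta/\gamma<\infty.$$

Suppose instead that such iterates $y^j$ satisfy $G(y^j)\to0$. All iterates lie in one bounded sublevel set, so we may assume that the $y^j$ have a common support and converge to some $y$. By Appendix B(b), $y$ is $(k,\theta)$-stationary with that same support. By Proposition 1, it minimizes $f$ on that support.

Let $w^j$ be the last iterate in the phase of $y^j$, and let $z^j$ be its successor. Since $f(y)\le f(w^j)\le f(y^j)$, strong convexity gives $w^j\to y$. Any accumulation point $z$ of the $z^j$ has $\|z-y\|_0\le k$, and $\|z-y\|\ge\delta$ by Theorem 2(a). By (3) and lower semicontinuity, $F(z)+\frac\theta2\|z-y\|^2\le F(y)$. So $z$ is a second maximizer in (5), a contradiction.

## 6 Conclusions

Once a power of $\sigma$ is corrected, the sparsity constrained rate theorem of [1] follows in a stronger form from monotonicity and a single strong convexity inequality. The regularized rates must account for the smoothness constant and for the time spent waiting for a support change. With these corrections, they follow from one counting lemma.

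# Appendix

Section A proves the counting lemma, and Sections B–D apply it. We write $\mathbb E_t$ for expectation given $B_0,\dots,B_{t-1}$.

## A. A Useful Lemma

Let $g^t$ be $\nabla f(x^t)$ with its entries outside $\operatorname{supp}x^t$ set to zero. Give iteration $t$ the weight
$$\xi_t\triangleq\frac nk\,\frac{\|g^t_{B_t}\|^2}{\|g^t\|^2}\in\Big[0,\frac nk\Big],$$
with $\xi_t=1$ if $g^t=0$. Put $\omega(u)=u^2/C$ under (A1) and $\omega(u)=u/C$ under (A2).

**Lemma 1.** *Assume (A1) or (A2), with either choice of $h$.*

**(a)** *$F_t-F_{t+1}\ge\xi_t\,\omega(r_t)$.*

**(b)** *$\mathbb E_t[\xi_t]=1$. If $I=\{t:r_t\in U\}$ for a fixed interval $U$, then $\mathbb E|I|=\mathbb E\sum_{t\in I}\xi_t$.*

**(c)** *In each phase, the iterations with $r_t>\epsilon$ have total weight at most $V$.*

*Proof.* **(a)** Obtain $z$ from $x^t$ by subtracting $g_i^t/M$ in each coordinate $i\in B_t$. The support does not grow, so $h(z)\le h(x^t)$. Testing (2) with $z$ and applying (4) gives
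$$F_t-F_{t+1}\ge\frac{\|g^t_{B_t}\|^2}{2M}=\xi_t\,\frac{k\|g^t\|^2}{2nM}.$$
Let $y$ attain the minimum in the definition of $r_t$. Under (A1),
$$r_t\le\langle g^t,x^t-y\rangle\le2\rho\sqrt n\,\|g^t\|.$$
Under (A2),
$$r_t\le\langle g^t,x^t-y\rangle-\tfrac\sigma2\|x^t-y\|^2\le\|g^t\|^2/(2\sigma).$$
In both cases $k\|g^t\|^2/(2nM)\ge\omega(r_t)$.

**(b)** Both $g^t$ and the event $\{t\in I\}$ are determined before $B_t$ is drawn. Each coordinate lies in $B_t$ with probability $k/n$. Hence $\mathbb E_t[\xi_t]=1$ and $\mathbb E[\xi_t\mathbf 1_{t\in I}]=\mathbb P(t\in I)$. Sum these nonnegative terms over $t$.

**(c)** Suppose that a phase starts at time $a$ and contains a time $b$ with $r_b>\epsilon$. For $a\le t<b$ we have $r_t-r_{t+1}=F_t-F_{t+1}\ge0$, so $r_a-r_b\le\Delta$. Since $\omega$ is increasing, (a) gives
$$\sum_{t=a}^b\xi_t\le\frac nk+\sum_{t=a}^{b-1}\frac{r_t-r_{t+1}}{\omega(r_t)}\le\frac nk+\int_{r_b}^{r_a}\frac{du}{\omega(u)}\le\frac nk+\int_\epsilon^{\epsilon+\Delta}\frac{du}{\omega(u)}\le V.$$
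Take the supremum over $b$. ∎

## B. Proof of Proposition 2

**(a)** By (3), $\sum_t\mathbb E\|x^{t+1}-x^t\|^2\le2\Delta/\theta$, which gives the first claim. A best block for (5) is drawn with probability at least $1/C_n^k$, so $\mathbb E_t[F_t-F_{t+1}]\ge G(x^t)/C_n^k$. Summing gives the second claim.

**(b)** By (a), $G(x^t)\to0$ almost surely. It therefore suffices to consider feasible points $y^j\to y$ with a common support $S$ and $G(y^j)\to0$. Whenever $\|z^j-y^j\|_0\le k$,
$$F(y^j)\le F(z^j)+\tfrac\theta2\|z^j-y^j\|^2+G(y^j).\tag{9}$$

Suppose first that $\operatorname{supp}y=S$. Given a feasible $z$ that agrees with $y$ outside a block $B$ of size $k$, let $z^j$ equal $z$ on $B$ and $y^j$ elsewhere. Then $h(z^j)=h(z)$ and $h(y^j)=h(y)$. Passing to the limit in (9) shows that $G(y)=0$.

Otherwise $y_l=0$ for some $l\in S$.

- For $h_{\rm regu}$, take $z^j=y^j-y^j_le_l$. The limit of (9) gives $\lambda\le0$, so this case cannot occur.
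- For $h_{\rm cons}$ with $k\ge2$, take the feasible points $z^j=y^j-y^j_le_l+ae_i$. The limit gives $f(y)\le f(y+ae_i)+\theta a^2/2$ for all $a$ and $i$. Hence $\nabla f(y)=0$, and $y$ is globally optimal.

In each case that occurs, $h(y^j)=h(y)$, so $F(y^j)\to F(y)$.

**(c)** The number $F_t-r_t$ depends only on $\operatorname{supp}x^t$, so it takes finitely many values. It is at most $F_t$, which tends to $\bar F$. Hence $F_t-r_t\le\bar F$ for all large $t$. For these $t$ we have $u_t\triangleq F_t-\bar F\le r_t$, and Lemma 1(a) gives
$$u_{t+1}\le(1-\xi_t/C)\,u_t\le e^{-\xi_t/C}u_t.$$
By the strong law of large numbers, averages of uniformly bounded martingale differences tend to zero almost surely. Applied to $\xi_t-1$, this gives $t^{-1}\sum_{i<t}\xi_i\to1$. Thus $u_t=O(\beta^t)$ for every $\beta\in(e^{-1/C},1)$.

By (3), the step lengths are $O(\beta^{t/2})$. Summing them proves convergence of $x^t$ at the stated rate. All iterates lie in one bounded sublevel set, so convergence in mean follows. ∎

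## C. Proof of Theorem 2

**(a)** Let $i\in B_t$ with $x_i^{t+1}\ne0$. The smooth part of (2) has an $M$-Lipschitz gradient, and its $i$th partial derivative vanishes at $x^{t+1}$. Zeroing this entry therefore raises the smooth part by at most $\frac M2|x_i^{t+1}|^2$ and lowers $h$ by $\lambda$. Optimality forces $|x_i^{t+1}|\ge\sqrt{2\lambda/M}$.

Entries outside $B_t$ do not move, so the lower bound $\delta$ follows by induction. A support change thus moves some entry by at least $\delta$. By (3), it lowers $F$ by at least $\theta\delta^2/2\ge D$. This can happen at most $\Delta/D=\bar J$ times.

**(b)** There are at most $\bar J+1$ phases, so Lemma 1(b) and (c) give the first claim. For $t\le t'$ in the last phase, $F_t-F_{t'}=r_t-r_{t'}\le r_t$. Therefore
$$F_t-\bar F\le r_t\quad\text{throughout the last phase.}\tag{10}$$
If there is only one phase, then $T_\epsilon\le|\{t:r_t>\epsilon\}|$, and the right side has mean at most $V$. ∎

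## D. Proof of Theorem 3

Let $I_1=\{t:r_t>D\}$ and $I_2=\{t:\epsilon<r_t\le D\}$. An iteration before the last phase either lies in $I_1$ or is waiting. An iteration $t<T_\epsilon$ in the last phase lies in $I_1\cup I_2$, by (10). Hence
$$T_\epsilon\le|I_1|+|I_2|+Q.$$
By Lemma 1(a), the total weight of $I_1$ is at most $\Delta/\omega(D)=N-V$. Each member of $I_2$ is waiting or lies in the last phase, so by Lemma 1(c) the total weight of $I_2$ is at most $\frac nkQ+V$. Taking expectations and applying Lemma 1(b) proves the upper bound.

For the converse, every waiting iteration $t$ is eventually followed by a support change, so $F_t-\bar F\ge D$. If $\epsilon<D$, all such $t$ precede $T_\epsilon$, which gives $T_\epsilon\ge Q$. ∎
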